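\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cum}{\mathrm{cum}}

\title{A short proof of consistency for the kernel estimator\\ of the pseudo-spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Ding, Yang and Shin that the kernel smoothed periodogram of a multivariate inhomogeneous spatial point process, centered with an estimated intensity, converges to the pseudo-spectrum in probability and in mean square. The proof rests on one observation. The covariance of the discrete Fourier transform, regarded as a function of one of its two frequencies, and the error caused by estimating the intensity are both exact Fourier transforms of functions whose $L_2$ norms are controlled directly by the assumptions. Plancherel's identity therefore bounds both, without any asymptotic expansion. The argument works under slightly weaker hypotheses, gives mean square convergence uniformly in the frequency, and extends to misspecified intensity models and to the Riemann sum estimator.
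\end{abstract}

\section{Introduction}

Averaging the periodogram over neighboring frequencies is a standard way to estimate a spectrum. For stationary time series, the consistency of such estimators under an integrability condition on the fourth-order cumulants is treated in \cite{parzen}. The periodogram of a planar point pattern was introduced by \cite{bartlett}, and much of its sampling theory is recent. \cite{rajala} computed moments of the tapered discrete Fourier transform (DFT), and \cite{yg} proved that the smoothed periodogram is consistent. Multitaper estimators were studied by \cite{grainger} and by \cite{mastrilli}, who obtained minimax rates.

These results concern stationary processes. \cite{dys} (hereafter DYS) considered instead the second-order intensity reweighted stationary (SOIRS) processes of \cite{baddeley}, with an intensity that is rescaled with the window in the manner of \cite{dahlhaus}. They identified the limit of the expected periodogram and named it the pseudo-spectrum. Their main theorem (Theorem 4.1)\footnote{We follow the numbering of the revised version of DYS, which allows misspecified intensity models. In the first arXiv version the result is Theorem 5.1.} states that the smoothed periodogram estimates this limit consistently when the intensity is fitted from the same data. Their proof, the only one we know of, is spread over three appendices and draws on four technical results of \cite{yg}. It shows that periodograms at distant frequencies are asymptotically uncorrelated, partitions the pairs of frequencies by means of an auxiliary radius, and handles the fitted intensity by a Taylor expansion and moment bounds for the remainder.

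Our aim is to show that all of these steps can be omitted. After recalling the model (Section \ref{sec:model}) and stating the theorem (Section \ref{sec:results}), we prove it as follows (Appendix \ref{app:main}). The bias tends to zero by dominated convergence. The variance and the effect of the fitted intensity are each bounded by one use of the inequality \eqref{eq:key}, which is Plancherel's identity combined with the supremum of the kernel. The only fact about point processes that we need is the classical formula for the cumulants of sums over the points, and we include its derivation (Appendix \ref{app:cum}).

The ingredients have precedents. The treatment of the bias and the cumulant decomposition of the variance are standard for time series \citep{parzen,brillinger}. Our covariance formula is a rearrangement of Lemma B.1 of DYS. The inequality \eqref{eq:key} occurs in the proof of their Theorem E.3, where it is applied to the linear Taylor term, and their Appendix D uses Parseval's identity term by term to obtain a variance rate under additional hypotheses. Orthogonality also governs the variance of multitaper estimators in the stationary case \citep[Theorem 5.1]{mastrilli}. The contribution here is to apply the inequality to the whole covariance and to the whole centering error, so that neither has to be expanded.

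\section{Pseudo-spectrum of a locally stationary point process} \label{sec:model}

\subsection{Preliminaries}

For a vector or matrix $M$, we write $|M|$ for the sum of the moduli of its entries; for a set $D$, $|D|$ is its volume. The Euclidean norm is $\|\cdot\|$ and the norm of $L_p(\R^d)$ is $\|\cdot\|_p$. The symbols $\odot$ and $\oslash$ stand for coordinatewise multiplication and division. Let $U=[-1/2,1/2]^d$; functions on $U$ are extended by zero to $\R^d$. For complex random variables, $\cov$ conjugates its second argument, while the joint cumulant $\cum$ is multilinear.

Let $X=(X_1,\dots,X_m)$ be a point process on a compact window $D\subset\R^d$. We take it to be simple, so that no two points, of the same or different types, coincide. Its joint intensities are the integrable functions $\rho_{j_1\cdots j_q}$ that satisfy Campbell's formula
\begin{equation} \label{eq:campbell}
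\Ex \sum^{\neq}_{x_1\in X_{j_1},\dots,x_q\in X_{j_q}} f(x_1,\dots,x_q)=\int_{D^q} f\,\rho_{j_1\cdots j_q}
\end{equation}
for bounded measurable $f$, the sum being over distinct points. The cumulant intensities $\gamma_{j_1\cdots j_q}$ are defined recursively by
\begin{equation} \label{eq:gamma}
\rho_{j_1\cdots j_q}(x_1,\dots,x_q)=\sum_{\tau}\prod_{V\in\tau}\gamma_{(j_a)_{a\in V}}\big((x_a)_{a\in V}\big),
\end{equation}
where $\tau$ ranges over the partitions of $\{1,\dots,q\}$. Thus $\gamma_j$ is the first-order intensity and $\gamma_{jk}$ is the covariance intensity. All these functions are invariant under a simultaneous permutation of types and arguments.

\subsection{The asymptotic framework and the estimand}

For each $n$, we observe a process $X_{D_n}$ on the box $D_n=\{A\odot u:u\in U\}$, where $A=A(n)=(A_1,\dots,A_d)^\top$ is the vector of side lengths. We omit $n$ from the notation for its cumulant intensities. The two definitions below are due to DYS.

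\begin{definition} \label{def:soirs}
The sequence $\{X_{D_n}\}$ is a locally stationary SOIRS process if there are functions $\lambda_j\geq0$ on $U$ and $\ell_{jk}$ on $\R^d$, not depending on $n$, such that
\begin{equation*}
\gamma_j(x)=\lambda_j(x\oslash A)\quad\text{and}\quad \gamma_{jk}(x,y)=\gamma_j(x)\gamma_k(y)\ell_{jk}(x-y),\qquad x,y\in D_n.
\end{equation*}
\end{definition}

Fix a data taper $h$, by which we mean a bounded measurable function $h\geq0$ on $U$ with $\|h\|_2>0$. Put
\begin{equation*}
g_j=h\lambda_j\quad\text{and}\quad c_h=(2\pi)^{-d}\|h\|_2^{-2}.
\end{equation*}

\begin{definition} \label{def:pseudo}
When $g_j\in L_2(\R^d)$ and $\ell_{jk}\in L_1(\R^d)$ for all $j,k$, the pseudo-spectrum at $\omega\in\R^d$ is the $m\times m$ matrix $F_h(\omega)$ with entries
\begin{equation} \label{eq:Fh}
F_h^{(j,k)}(\omega)=c_h\left\{\delta_{jk}\int_U hg_j+\Big(\int_U g_jg_k\Big)\int_{\R^d}\ell_{jk}(r)e^{-\ii r^\top\omega}\,dr\right\}.
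\end{equation}
\end{definition}

The two integrability conditions say exactly that the integrals in \eqref{eq:Fh} exist.

\section{Consistency of the kernel estimator} \label{sec:results}

\subsection{The theoretical and feasible estimators}

The centered DFT of the $j$th component is
\begin{equation} \label{eq:J}
J_j(\xi)=\Big(\frac{c_h}{|D_n|}\Big)^{1/2}\bigg\{\sum_{x\in X_j}h(x\oslash A)e^{-\ii x^\top\xi}-\int_{D_n}(h\lambda_j)(x\oslash A)e^{-\ii x^\top\xi}\,dx\bigg\},
\end{equation}
and the periodogram $I(\xi)$ is the matrix with entries $I_{jk}(\xi)=J_j(\xi)\overline{J_k(\xi)}$. In practice one fits a model $\lambda_j(\cdot\,;\beta)$, $\beta\in\Theta\subset\R^p$, by an estimator $\widehat\beta_n$ with target $\beta_0$. Substituting $\widehat\lambda_j=\lambda_j(\cdot\,;\widehat\beta_n)$ for $\lambda_j$ in \eqref{eq:J} gives the feasible versions $\widehat J_j$ and $\widehat I$.

Let $K\geq0$ be a continuous function on $\R^d$ that vanishes outside $[-1,1]^d$ and has integral one. For a bandwidth $b=b(n)\in(0,\infty)^d$, set $K_b(\xi)=(b_1\cdots b_d)^{-1}K(\xi\oslash b)$. The theoretical and feasible kernel estimators are
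\begin{equation*}
F_{n,b}(\omega)=\int_{\R^d}K_b(\omega-\xi)I(\xi)\,d\xi\quad\text{and}\quad
\widehat F_{n,b}(\omega)=\int_{\R^d}K_b(\omega-\xi)\widehat I(\xi)\,d\xi.
\end{equation*}

\subsection{The convergence results}

We use four assumptions. The first fixes the sampling scheme.

\begin{assumption} \label{as:model}
The sequence $\{X_{D_n}\}$ is as in Definitions \ref{def:soirs} and \ref{def:pseudo}, and $\min_sA_s\to\infty$.
\end{assumption}

The second limits the dependence between the points.

\begin{assumption} \label{as:cum}
The cumulant intensities exist up to order four. For $q\in\{2,3,4\}$ and $j_1\leq\dots\leq j_q$,
\begin{equation*}
\sup_n\sup_{x_1\in D_n}\int_{D_n^{q-1}}|\gamma_{j_1\cdots j_q}(x_1,\dots,x_q)|\,dx_2\cdots dx_q<\infty.
\end{equation*}
\end{assumption}

The third concerns the intensity model.

\begin{assumption} \label{as:beta}
Each $\lambda_j(u;\beta)$ is differentiable in $\beta$, with gradient bounded on $U\times\Theta$, and the segment from $\beta_0$ to $\widehat\beta_n$ lies in $\Theta$.
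\end{assumption}

The fourth requires the bandwidth to shrink, but not too quickly.

\begin{assumption} \label{as:b}
As $n\to\infty$, $\|b\|\to0$ and $\eps_n:=(|D_n|\,b_1\cdots b_d)^{-1}\to0$.
\end{assumption}

We can now state the main result. Write $Z_n=|D_n|^{1/2}|\widehat\beta_n-\beta_0|$.

\begin{theorem} \label{thm:main}
Let Assumptions \ref{as:model}--\ref{as:b} hold, and let $\lambda_j=\lambda_j(\cdot\,;\beta_0)$ for all $j$.
\begin{itemize}
\item[(i)] If $Z_n=O_p(1)$, then $\widehat F_{n,b}(\omega)\to F_h(\omega)$ in probability for every $\omega\in\R^d$.
\item[(ii)] If $\Ex Z_n^4=O(1)$, then $\Ex|\widehat F_{n,b}(\omega)-F_h(\omega)|^2\to0$, uniformly in $\omega\in\R^d$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:main}.
\end{proof}

\begin{remark}[Comparison of the hypotheses]
Theorem \ref{thm:main} contains Theorem 4.1 of DYS. Assumption \ref{as:model} follows from their Assumption 4.1 and the existence of $F_h$, and Assumption \ref{as:cum} is their Assumption 4.2 for order four. Their taper is continuous on $U$, hence bounded. Assumption \ref{as:beta} follows from their Assumptions 4.4 and 4.5, which also ask for second derivatives and a compact $\Theta$. Their Assumption 4.6 requires $\|b\|\to0$ and $A_sb_s\to\infty$ for each $s$, and so implies Assumption \ref{as:b}. Finally, for (ii) they assume a bounded moment of $Z_n$ of order greater than four, and they state the convergence at a fixed frequency.
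\end{remark}

The same proof covers a misspecified intensity model. Let $|\omega|_0$ count the nonzero coordinates of $\omega$. The following statement is Corollary 4.1 of DYS, with the case $|\omega|_0=d/4$ added.

\begin{corollary} \label{cor:mis}
Let Assumptions \ref{as:model}--\ref{as:b} hold, with $\lambda_j(\cdot\,;\beta_0)$ possibly different from $\lambda_j$, and let $\max_sA_s/\min_sA_s$ be bounded. For each $\alpha\in\{0,1,2\}^d$, suppose that $\partial^\alpha h$ is continuous on $\R^d$ and that $\partial^\alpha\lambda_j$ and $\partial^\alpha\lambda_j(\cdot\,;\beta_0)$ are continuous on $U$. Then (i) and (ii) of Theorem \ref{thm:main} hold at each fixed $\omega$ with $|\omega|_0\geq d/4$.
\end{corollary}
\begin{proof}
The proof is in Appendix \ref{app:mis}.
\end{proof}

It also covers the estimator that is computed in practice (Corollary C.1 of DYS). Fix $c>0$, let $\xi_t=2\pi t\oslash(cA)$ for $t\in\Z^d$, and put
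\begin{equation*}
\widehat F^{(R)}_{n,b}(\omega)=\frac{\sum_tK_b(\omega-\xi_t)\widehat I(\xi_t)}{\sum_tK_b(\omega-\xi_t)}.
\end{equation*}

\begin{corollary} \label{cor:riemann}
If $\min_sA_sb_s\to\infty$, then Theorem \ref{thm:main} and Corollary \ref{cor:mis} remain true for $\widehat F^{(R)}_{n,b}$.
\end{corollary}
\begin{proof}
The proof is in Appendix \ref{app:riemann}.
\end{proof}

\begin{remark}[The order of the stochastic error]
In the setting of Theorem \ref{thm:main}(ii), the bounds \eqref{eq:var} and \eqref{eq:plug} below give
\begin{equation*}
\sup_\omega\Ex\big|\widehat F_{n,b}(\omega)-\Ex F_{n,b}(\omega)\big|^2=O(\eps_n).
\end{equation*}
DYS reach this order by a second variance calculation (their Appendix D), which expands each product of covariances into four multiple integrals. That calculation needs the Fourier transform of $\ell_{jk}$ to be integrable, so it does not prove their Theorem 4.1. They also use an eighth moment of $Z_n$ for the rate. Neither condition is needed here.
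\end{remark}

\section{Concluding remarks}

We have derived the consistency of the kernel estimator from dominated convergence and Plancherel's identity. The proof is short because it never asks how fast the covariance of two DFTs decays as their frequencies separate. Only the integral of the squared covariance enters the variance, and this integral can be bounded in the spatial domain, where no smoothness of the taper or the intensity is required. We have not revisited the rate of the bias or the limit distribution of the DFTs, which DYS study under further assumptions.

\appendix

\section{Background on cumulants} \label{app:cum}

We recall the classical relation between ordinary and factorial cumulants (cf.\ \citealp{dvj}, Chapter 5). Let $f_1,\dots,f_q$ be bounded measurable functions on $D$, and let $S_a=\sum_{x\in X_{j_a}}f_a(x)$. Then
\begin{equation} \label{eq:cum}
\cum(S_1,\dots,S_q)=\sum_{\{B_1,\dots,B_l\}}\int_{D^l}\gamma_{j(B_1)\cdots j(B_l)}(x_1,\dots,x_l)\prod_{t=1}^l\prod_{a\in B_t}f_a(x_t)\,dx_1\cdots dx_l.
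\end{equation}
The sum is over the partitions of $\{1,\dots,q\}$ for which $j_a$ takes a single value $j(B)$ on each block $B$.

To verify this, let $\kappa(V)$ be the right-hand side formed from the indices $a\in V$ only. Multiply out $S_1\cdots S_q$ and group the terms according to which points coincide. By \eqref{eq:campbell}, $\Ex[S_1\cdots S_q]$ is the right-hand side of \eqref{eq:cum} with $\rho$ in place of $\gamma$. Inserting \eqref{eq:gamma} merges the blocks $B_t$ into a coarser partition $\tau$ of $\{1,\dots,q\}$. Collecting the terms with the same $\tau$ gives $\Ex[S_1\cdots S_q]=\sum_\tau\prod_{V\in\tau}\kappa(V)$. The same holds for each subfamily of the $S_a$, and these are the relations that define joint cumulants.

\section{Proofs of the convergence results}

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

Below, $C$ is a nonrandom constant that depends neither on $n$ nor on any frequency. Fix $\omega$ and let $d\mu(\xi)=K_b(\omega-\xi)\,d\xi$. This is a probability measure supported in $\{\xi:\|\xi-\omega\|\leq\|b\|\}$. Write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. For $\phi\in L_2(U)$, let
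\begin{equation*}
T\phi(\xi)=\int_U\phi(u)e^{-\ii(A\odot u)^\top\xi}\,du.
\end{equation*}
By Plancherel's identity, $\|T\phi\|_2^2=(2\pi)^d|D_n|^{-1}\|\phi\|_2^2$. Since $K_b\leq\|K\|_\infty(b_1\cdots b_d)^{-1}$, it follows that
\begin{equation} \label{eq:key}
\|T\phi\|_\mu^2\leq C\eps_n\|\phi\|_2^2.
\end{equation}

Let $\sigma_{jk}(\xi,\eta)=\cov(J_j(\xi),J_k(\eta))$. Formula \eqref{eq:cum} for $q=2$, with the substitutions $x_1=A\odot u$ and $x_2=x_1-r$, reads
\begin{equation} \label{eq:cov}
\begin{aligned}
\sigma_{jk}(\xi,\eta)&=T\phi_{jk,\eta}(\xi),\quad\text{where}\\
\phi_{jk,\eta}(u)&=c_h\,e^{\ii(A\odot u)^\top\eta}g_j(u)\Big\{\delta_{jk}h(u)+\int_{\R^d}\ell_{jk}(r)g_k(u-r\oslash A)e^{-\ii r^\top\eta}\,dr\Big\}.
\end{aligned}
\end{equation}

\medskip
\noindent\textit{Step 1: the bias.}
Let $G(v)=\int g_j(u)g_k(u-v)\,du$. This function is bounded by the Cauchy--Schwarz inequality, and continuous because translation is continuous in $L_2$. Taking $\eta=\xi$ in \eqref{eq:cov} and subtracting \eqref{eq:Fh}, we get
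\begin{equation*}
\Ex I_{jk}(\xi)-F_h^{(j,k)}(\omega)=c_h\int_{\R^d}\ell_{jk}(r)\big\{G(r\oslash A)e^{-\ii r^\top\xi}-G(0)e^{-\ii r^\top\omega}\big\}\,dr.
\end{equation*}
For $\xi$ in the support of $\mu$, the term in braces has modulus at most
\begin{equation*}
|G(r\oslash A)-G(0)|+G(0)\min\{2,\|r\|\,\|b\|\}.
\end{equation*}
This quantity is bounded, does not involve $\xi$ or $\omega$, and tends to zero for each $r$. Since $\ell_{jk}\in L_1$, integration against $\mu$ and dominated convergence yield
\begin{equation} \label{eq:bias}
\sup_\omega|\Ex F_{n,b}(\omega)-F_h(\omega)|\to0.
\end{equation}

\medskip
\noindent\textit{Step 2: the variance.}
As $F_{n,b}(\omega)$ is Hermitian, it suffices to consider $j\leq k$. By Definition \ref{def:soirs} and Assumption \ref{as:cum}, for $u\in U$,
\begin{equation*}
|\phi_{jk,\eta}(u)|\leq Cg_j(u)+C\int_{D_n}|\gamma_{jk}(A\odot u,y)|\,dy\leq C\{g_j(u)+1\}.
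\end{equation*}
Hence $\|\phi_{jk,\eta}\|_2\leq C$, and \eqref{eq:key} gives
\begin{equation} \label{eq:row}
\|\sigma_{jk}(\cdot,\eta)\|_\mu^2\leq C\eps_n\qquad\text{for all }\eta\in\R^d\text{ and }j\leq k.
\end{equation}
The DFTs are centered and $\overline{J_j(\xi)}=J_j(-\xi)$. Expressing their fourth moment through cumulants, we obtain
\begin{equation*}
\begin{aligned}
\cov(I_{jk}(\xi),I_{jk}(\eta))={}&\sigma_{jj}(\xi,\eta)\overline{\sigma_{kk}(\xi,\eta)}+\sigma_{jk}(\xi,-\eta)\overline{\sigma_{jk}(\eta,-\xi)}\\
&+\cum\big(J_j(\xi),J_k(-\xi),J_j(-\eta),J_k(\eta)\big).
\end{aligned}
\end{equation*}
The variance of $F_{n,b}^{(j,k)}(\omega)$ is the integral of this expression against $\mu\otimes\mu$. Each of the four factors $\sigma$ has squared $L_2(\mu\otimes\mu)$ norm at most $C\eps_n$: integrate over its first argument and use \eqref{eq:row}. By the Cauchy--Schwarz inequality, the two products contribute at most $C\eps_n$.

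For the last term we use \eqref{eq:cum} with $q=4$ and $|f_a|\leq C|D_n|^{-1/2}$. Every cumulant intensity of order at most four has $L_1$ norm at most $C|D_n|$, by Definition \ref{def:soirs} for order one and by Assumption \ref{as:cum} otherwise. The last term is therefore at most $C|D_n|^{-1}\leq C\eps_n$ in modulus. Thus
\begin{equation} \label{eq:var}
\var\big(F_{n,b}^{(j,k)}(\omega)\big)\leq C\eps_n.
\end{equation}
Together, \eqref{eq:bias} and \eqref{eq:var} show that
\begin{equation} \label{eq:oracle}
\sup_\omega\Ex|F_{n,b}(\omega)-F_h(\omega)|^2\to0.
\end{equation}
In particular $\Ex|F_{n,b}(\omega)|^2\leq C$, because $F_h$ is bounded.

\medskip
\noindent\textit{Step 3: the fitted intensity.}
By \eqref{eq:J}, the centering error is
\begin{equation*}
R_j:=J_j-\widehat J_j=(c_h|D_n|)^{1/2}\,T[h(\widehat\lambda_j-\lambda_j)].
\end{equation*}
Assumption \ref{as:beta} and the mean value theorem give $|\widehat\lambda_j-\lambda_j|\leq C|\widehat\beta_n-\beta_0|$ on $U$. Applying \eqref{eq:key} to each realization, we find
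\begin{equation} \label{eq:R}
\|R_j\|_\mu\leq C\eps_n^{1/2}Z_n.
\end{equation}
The entries of $F_{n,b}(\omega)$ are the $L_2(\mu)$ inner products of the $J_j$, and those of $\widehat F_{n,b}(\omega)$ are the inner products of the $J_j-R_j$. In particular $\|J_k\|_\mu^2\leq|F_{n,b}(\omega)|$, so that $2Z_n\|J_k\|_\mu\leq Z_n^2+|F_{n,b}(\omega)|$. Since $\eps_n$ is bounded, the Cauchy--Schwarz inequality and \eqref{eq:R} give
\begin{equation} \label{eq:plug}
|\widehat F_{n,b}(\omega)-F_{n,b}(\omega)|\leq\sum_{j,k}\|R_j\|_\mu\big(2\|J_k\|_\mu+\|R_k\|_\mu\big)\leq C\eps_n^{1/2}\big\{Z_n^2+|F_{n,b}(\omega)|\big\}.
\end{equation}
The term in braces is $O_p(1)$ in case (i). In case (ii), its second moment is $O(1)$ uniformly in $\omega$. As $\eps_n\to0$, both assertions follow from \eqref{eq:oracle} and \eqref{eq:plug}. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:mis}} \label{app:mis}

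Here $C$ may depend on $\omega$. Steps 1 and 2 do not involve the fitted model. In Step 3, $R_j$ acquires the additional term $(c_h|D_n|)^{1/2}T\psi_j$, where $\psi_j=h\{\lambda_j(\cdot\,;\beta_0)-\lambda_j\}$. To bound it we use the decay of the Fourier transform of a smooth function, as DYS do in their Lemma E.2.

Let $\alpha_s=2$ if $\omega_s\neq0$ and $\alpha_s=0$ otherwise. For large $n$, we have $|\xi_s|\geq|\omega_s|/2$ for every $s$ on the support of $\mu$. The taper and its derivatives of orders in $\{0,1,2\}^d$ vanish on the boundary of $U$, being continuous and zero outside $U$. Also, $A_s\geq C^{-1}|D_n|^{1/d}$. Integration by parts thus gives, on the support of $\mu$,
\begin{equation*}
|T\psi_j(\xi)|=|T[\partial^\alpha\psi_j](\xi)|\prod_{s:\,\omega_s\neq0}(A_s\xi_s)^{-2}\leq C|D_n|^{-2|\omega|_0/d}\,|T[\partial^\alpha\psi_j](\xi)|.
\end{equation*}
By \eqref{eq:key}, $|D_n|\,\|T\psi_j\|_\mu^2\leq C\eps_n|D_n|^{1-4|\omega|_0/d}\leq C\eps_n$. Hence \eqref{eq:R} and \eqref{eq:plug} hold with $Z_n+1$ in place of $Z_n$, and the conclusion follows as before. \hfill$\Box$

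\subsection{Proof of Corollary \ref{cor:riemann}} \label{app:riemann}

The proofs above use only that $\mu$ is a probability measure, is supported within distance $\|b\|$ of $\omega$, and satisfies \eqref{eq:key}. It is therefore enough to check \eqref{eq:key} when $\mu$ gives $\xi_t$ a mass proportional to $K((\omega-\xi_t)\oslash b)$.

The kernel is bounded below by a positive constant on some cube. The points $(\omega-\xi_t)\oslash b$ form a grid with spacings $2\pi/(cA_sb_s)\to0$. For large $n$ and all $\omega$, the cube thus contains at least $C^{-1}\eps_n^{-1}$ of them, so each mass of $\mu$ is at most $C\eps_n$. Moreover, $T\phi(\xi_t)=\int_U\phi(u)e^{-2\pi\ii u^\top t/c}\,du$. Cut $U$ into $\lceil1/c\rceil^d$ cubes of side at most $c$, and apply Parseval's identity for Fourier series of period $c$ to the restriction of $\phi$ to each. This gives $\sum_t|T\phi(\xi_t)|^2\leq C\|\phi\|_2^2$, and \eqref{eq:key} follows. \hfill$\Box$

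\end{document}
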